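# Lifelong Bandit Optimization: The Price of Oracle Optimality and the Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit optimizer that meets many related tasks should end up performing like an oracle that knows their common kernel. We determine how fast this can happen when the kernel is a sparse combination of $p$ known kernels whose contributions may be arbitrarily weak. Over $m$ tasks of length $n$, every learner can be forced to exceed the oracle's minimax regret by $\tilde\Omega(\sqrt n\,m^{4/5})$, even with orthogonal features. If the tasks belong to clients who send $\varepsilon$-locally private messages, the bound becomes $\tilde\Omega(\sqrt n\min\{m,m^{4/5}\varepsilon^{-2/5}\})$. The exponents of $m$ and $\varepsilon$ are optimal. We attain them with a federated algorithm that wraps any bandit policy, depends polylogarithmically on $p$, and collects at most one bit per client.

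## 1 Introduction

Experience with earlier optimization problems should make the next one easier. Schur et al. [2023] formalize this as *lifelong bandit optimization*, in which a learner solves $m$ bandit tasks that share an unknown sparse kernel. They call a learner *oracle optimal* if its average regret converges to the worst-case regret of an agent who knows the kernel. This goal is demanding because it allows no loss in the leading constant.

Their algorithm LiBO has an excess regret bound with leading term $m^{3/4}\sqrt n$. The bound requires a *beta-min* condition, under which every active kernel contributes a signal of known minimum strength. For their federated variant F-LiBO, the bound is linear in $m$. They prove no lower bound, and they leave the cost of privacy open.

We show how far these guarantees can be pushed. Without beta-min, the exponent $3/4$ is out of reach: no learner can do better than $m^{4/5}$, and local privacy costs a further factor $\varepsilon^{-2/5}$ (Theorem 3.1). Trade-offs between exploring and exploiting usually lead to the exponent $2/3$. The larger exponent arises because a weak kernel can help the oracle in proportion to its coefficient, while the learner can detect only the square of that coefficient.

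We then give a one-bit, locally private algorithm with the same exponents (Theorem 4.1). Under beta-min, its excess regret is polylogarithmic in $m$ (Theorem 4.2). Section 5 discusses earlier work, and the appendices contain the proofs.

## 2 Problem Statement

The learner knows features $\phi_1,\dots,\phi_p:\mathcal X\to[-1,1]$, which define base kernels $k_j(x,x')=\phi_j(x)\phi_j(x')$. For $J\subset[p]$, the RKHS ball of $\sum_{j\in J}k_j$ is
$$\mathcal F_J=\Big\{\sum_{j\in J}\beta_j\phi_j:\ \|\beta\|_2\le B\Big\}.$$
The reward functions $f_1,\dots,f_m$ are fixed in advance and lie in $\mathcal F_{J^\star}$, where $J^\star$ is unknown and $|J^\star|\le d$. We write $\beta_s$ for the coefficients of $f_s$. In task $s$ the learner takes $n\ge2$ actions $x_{s,t}$ and observes $y_{s,t}=f_s(x_{s,t})+\xi_{s,t}$, with independent $\mathcal N(0,\sigma^2)$ noise. Its lifelong regret is
$$R(m,n)=\sum_{s=1}^m\sum_{t=1}^n\Big(\sup_x f_s(x)-f_s(x_{s,t})\Big).$$

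We use the condition under which Schur et al. [2023, Proposition 4.3] justify forced exploration, stated for a general exploration distribution.

**Assumption 2.1 (Orthogonal features).** Under a known distribution $\nu$ on $\mathcal X$, we have $\mathbb E_\nu\phi_i\phi_j=0$ for $i\ne j$, and $\mathbb E_\nu\phi_j^2\ge\kappa>0$.

**The oracle.** Let $V(J)$ be the minimax expected regret of one task from $\mathcal F_J$ when $J$ is known. A *base algorithm* is a family of single-task policies $\pi_J$. Its oracle regret $R^\star(n)$ is the largest expected regret of $\pi_J$ on $\mathcal F_J$, over all $J\subset J^\star$. Including subsets changes nothing if the guarantee is monotone in $J$. We always have $R^\star(n)\ge V(J^\star)$, with equality for minimax policies.

**Privacy.** Each task belongs to a client. Using past messages and its own randomness, a server assigns the next client a policy and a reporting channel $Q$. The client runs the policy, obtains a transcript $\mathcal D$ that includes its private randomness, and sends a sample from $Q(\cdot\mid\mathcal D)$. The learner is *$\varepsilon$-private* if $Q(E\mid\mathcal D)\le e^\varepsilon Q(E\mid\mathcal D')$ for all events $E$ and transcripts $\mathcal D,\mathcal D'$. An unrestricted learner receives $\mathcal D$ itself.

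## 3 Limits of Oracle Optimality

### 3.1 Regret Lower Bound

Our main result applies to all learners, whether or not they estimate a kernel or call a base algorithm.

**Theorem 3.1.** There is an absolute constant $C$ for which the following holds. Let $\ell=C\log(mn)$, and suppose $n\ge\ell^{10}$, $\sigma>0$ and $\varepsilon\in(0,1]$. There exist a finite domain, features satisfying Assumption 2.1, and bounds $B,d$ with
$$d,\quad\log p,\quad 1/\kappa,\quad B\sqrt n/\sigma\ \le\ \ell^{151},$$
such that every $\varepsilon$-private learner, for some $J^\star$ and some $f_1,\dots,f_m\in\mathcal F_{J^\star}$, has
$$\mathbb E R(m,n)-mV(J^\star)\ \ge\ \ell^{-171}\,\sigma\sqrt n\,\min\{m,\ m^{4/5}\varepsilon^{-2/5}\}.$$
With $\varepsilon=1$, the same bound holds for every unrestricted learner.

Appendix A gives the proof. We have not tried to reduce the powers of $\ell$. Taking $n=\lceil\log^{11}m\rceil$ and letting $m$ grow yields the following.

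**Corollary 3.2.** Let $\alpha<4/5$. No learner guarantees $\mathbb ER(m,n)-mV(J^\star)\le m^\alpha\,\mathrm{poly}(n,d,\log p,1/\kappa,B,\sigma,\log m)$ for all problems satisfying Assumption 2.1.

### 3.2 The Hard Instance

We sketch where the rate comes from. Each task carries a fresh random *key*, made of logarithmically many groups of signs. A task is long enough to read one sign from each group, but far too short to read them all. The choice of signs does not affect the reward, so there are exponentially many equally good policies.

One further kernel is active, with a small coefficient $\pm\Delta$. Its sign is correlated with certain parities of the key, and the index of the kernel specifies which parities. The oracle reads one of them at no extra cost and gains about $n\Delta$ per task.

A learner who does not know the index can predict only an exponentially small share of the parities. To this learner the sign looks like a fair coin, and the kernel is visible only through second moments. A task spent on exploration costs about $\sigma\sqrt n$ and yields about $(n\Delta^2/\sigma^2)^2$ nats. Privacy multiplies this information by $\varepsilon^2$. Ignoring logarithms, the excess regret is therefore at least
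$$\min\Big\{\underbrace{mn\Delta}_{\text{kernel mismatch}},\ \underbrace{\frac{\sigma\sqrt n}{\varepsilon^2}\Big(\frac{\sigma^2}{n\Delta^2}\Big)^2}_{\text{exploration}}\Big\}.$$
The two terms balance at $\Delta=\sigma n^{-1/2}(m\varepsilon^2)^{-1/5}$.

The main difficulty is the benchmark. The gain $n\Delta$ is polynomially smaller than $V(J^\star)$, so we must control the minimax regret over the entire ball to that accuracy. We do this by adding one arm for each key, built from the gradient of the oracle's expected reward. These arms make our prior nearly least favorable.

**Comparison with Prior Work.** Theorem 3.1 does not contradict the $m^{3/4}$ bound for LiBO, whose constants depend on the beta-min level. It shows that no such bound holds uniformly over that level. The lower bound of Hao et al. [2020], applied to identical tasks, gives total regret of order $(mn)^{2/3}$. This falls below the oracle's $m\sqrt n$ once $m>\sqrt n$, so it does not constrain the limit $m\to\infty$.

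## 4 Federated Optimization with One Bit

We now describe the algorithm Bit-LiBO. Set
$$L=4\log(2mp),\qquad H=B\sqrt d+\sigma\sqrt{6L/n},\qquad G=H\sqrt n/\sigma.$$
The server keeps scores $U_1,\dots,U_p$, initially zero, and a set $\hat J$, initially empty. Given a budget $T\in[1,m]$, it independently selects each client for exploration with probability $T/m$. A client that is not selected runs $\pi_{\hat J}$ and sends nothing. For a selected client:

1. The server draws $x,x'\sim\nu$ independently. The client plays each $\lfloor n/2\rfloor$ times and computes the average rewards $\bar y,\bar y'$. Any remaining step is arbitrary.
2. The client clips $\bar y\bar y'/H^2$ to $[-1,1]$. It sends a random sign $Z$ whose mean is $\varepsilon/3$ times the clipped value.
3. The server adds $Z\phi_j(x)\phi_j(x')$ to each $U_j$. It permanently adds $j$ to $\hat J$ if $U_j>4L\sqrt T$.

For $\varepsilon\le1$ the algorithm is $\varepsilon$-private, since $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$.

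**Theorem 4.1.** Suppose Assumption 2.1 holds and $\varepsilon\in(0,1]$. With $T=\min\{m,m^{4/5}\varepsilon^{-2/5}\}$ and any base algorithm, Bit-LiBO satisfies
$$\mathbb ER(m,n)-mR^\star(n)\ \le\ \frac{9dG^2\sqrt L}{\kappa}\,\sigma\sqrt n\,\min\{m,\ m^{4/5}\varepsilon^{-2/5}\}.$$

The proof is in Appendix B. For the parameters of Theorem 3.1, the prefactor is polylogarithmic. The two theorems then match in $m$, $n$ and $\varepsilon$ simultaneously. In particular, with $\varepsilon=1$, one private bit per client is as useful in the worst case as all of the raw data, up to logarithmic factors.

When the signals are bounded below, exploration can stop.

**Theorem 4.2 (Beta-min).** Suppose also that $\sum_{s'\le s}\beta_{s',j}^2\ge c_1^2s$ for all $s\le m$ and $j\in J^\star$. Let $T=\lfloor(24LH^2/(\varepsilon\kappa^2c_1^2))^2\rfloor+1$, and select exactly the first $\min\{T,m\}$ clients. Then
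$$\mathbb ER(m,n)-mR^\star(n)\le 2G\sigma\sqrt n\,\Big[2+\Big(\frac{24LG^2}{\varepsilon\kappa^2}\cdot\frac{\sigma^2}{nc_1^2}\Big)^2\Big].$$

This is polylogarithmic in $m$, compared with $m^{3/4}$ for LiBO and $m$ for F-LiBO. Its dependence on $c_1$ and $\varepsilon$ cannot be improved in general. Every task used to prove Theorem 3.1 satisfies beta-min with $c_1=\tilde\Theta(\sigma n^{-1/2}(m\varepsilon^2)^{-1/5})$ when $m\varepsilon^2\ge1$, and at that level the two bounds agree up to logarithms.

## 5 Related Work

The closest work is Schur et al. [2023], from which we take the model and the notion of oracle optimality. Kassraie et al. [2023] select among feature maps within a single task. Huang et al. [2023] study user-level privacy for clients who solve a common linear bandit.

For tasks that share a low-dimensional subspace, Duong et al. [2024, 2026] remove the task diversity assumption. Their overhead scales as $(mn)^{2/3}$ and is polynomial in the ambient dimension, and their leading term matches the oracle up to logarithmic factors. The lower bound in the later paper concerns total regret. Table 1 compares these guarantees.

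| | Keeps the oracle's constant | Needs beta-min | Private | Overhead in $m,\varepsilon$ |
|---|---|---|---|---|
| LiBO | yes | yes | no | $m^{3/4}$ |
| F-LiBO | no | yes | no | $m$ |
| Duong et al. (subspace model) | no | no | no | $m^{2/3}$ |
| Theorem 4.2 | yes | yes | yes | $\varepsilon^{-2}\,\mathrm{polylog}\,m$ |
| Theorems 3.1 and 4.1 | yes | no | yes | $m^{4/5}\varepsilon^{-2/5}$, tight |

*Table 1: Guarantees for sequences of bandit tasks.*

Several ingredients of our proofs come from elsewhere. Arms that are informative but costly appear in Hao et al. [2020]. The use of hypercontractivity to show that few parities are predictable follows the XOR random access code bound of Ben-Aroya et al. [2008]. The contraction of information under local privacy is due to Duchi et al. [2013]. Our algorithm combines randomly placed exploration tasks [Azizi et al., 2022, Duong et al., 2024], second-moment support recovery [Ramesh et al., 2019], and randomized response [Warner, 1965].

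## 6 Conclusion

Without a lower bound on signal strength, oracle optimality costs $m^{4/5}$, and local privacy multiplies this cost by $\varepsilon^{-2/5}$. One bit per client suffices to attain both exponents.

Our bounds match in $n$ when $B\sqrt n/\sigma$ is polylogarithmic, that is, when the rewards are near the noise level of a whole task. We do not determine the optimal dependence on this ratio, on $d$, or on $\kappa$. The hard instance has polylogarithmic sparsity, and we make no claim that the exponent remains $4/5$ for constant sparsity.

## A Lower Bound Analysis (Proof of Theorem 3.1)

### A.1 Notation and Tools

By scaling, take $\sigma=1$. We may assume $\varepsilon\ge m^{-1/2}$, since increasing $\varepsilon$ enlarges the class of learners. Let $r$ be the smallest odd integer above $C_0\log(mn)$, for a large absolute constant $C_0$, and choose $C$ so that $r\le\ell$. Set
$$K=r^{50},\quad a=\frac{r^5}{\sqrt n}\le1,\quad\lambda=\frac{8r^{12}}{aK},\quad\Delta=\frac{a}{K^2(m\varepsilon^2)^{1/5}},\quad\Gamma=\frac{n\Delta}{K^{3/2}}.$$
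We will prove an excess regret of $m\Gamma/4=\sqrt n\,m^{4/5}\varepsilon^{-2/5}/(4r^{170})$.

Below, $C'$ denotes absolute constants that do not depend on $C_0$. We write $\mathrm{negl}$ for any quantity bounded by $C'(mn)^{C'}e^{-r/C'}$. All the parameters above, and their inverses, are polynomially bounded in $mn$. For large $C_0$, each negligible term is therefore smaller than any fixed product of their powers that we need.

We use three standard facts.

**(F1) Gaussian shifts.** Let $d_t$ be predictable with $|d_t|\le D$, and put $M=\sum_{t\le n}d_t\xi_t$ and $\langle M\rangle=\sum_td_t^2$. Then $\mathbb Ee^{qM-q^2\langle M\rangle/2}=1$ for all real $q$. This has three consequences.

- $M$ is sub-Gaussian with variance proxy $nD^2$.
- The likelihood ratio $e^{M-\langle M\rangle/2}$ for shifting the means by $d_t$ has $q$-th moment at most $e^{q(q-1)nD^2/2}$, for $q\notin(0,1)$.
- The $q^4$ coefficient gives $\mathbb E[M^4-6M^2\langle M\rangle+3\langle M\rangle^2]=0$. By Cauchy–Schwarz, $\mathbb EM^4\le36\,\mathbb E\langle M\rangle^2$.

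**(F2) Bonami–Beckner inequality** [see Ben-Aroya et al., 2008, Eq. (3)]. For a real function $F$ on a Boolean cube and $q\in(1,2]$, we have $\sum_S(q-1)^{|S|}\hat F(S)^2\le\|F\|_q^2$.

**(F3) Private contraction** [Duchi et al., 2013, Theorem 1]. An $\varepsilon$-private channel $Q$ satisfies $\mathrm{KL}(QP\|QP')\le4(e^\varepsilon-1)^2\,\mathrm{TV}(P,P')^2$. For $\varepsilon\le1$, Pinsker's inequality bounds this by $8\varepsilon^2\,\mathrm{KL}(P\|P')$. With $\varepsilon=1$, the latter bound holds for every channel by data processing.

### A.2 A Reference Bandit

For $z\in\{\pm1\}^r$ let $\Pi(z)=\prod_gz_g$. The *reference bandit* has $n$ steps and arms $z\in\{\pm1\}^r$ with means $z\cdot b+h\Pi(z)$, where $(b,h)\in\mathbb R^r\times\mathbb R$. Let $v\le nra$ be the largest expected total reward of any policy when $h=0$ and $b$ is uniform on $\{\pm a\}^r$.

**Lemma A.1.** There are a policy $\pi^\circ$ and numbers $\alpha_1,\alpha_2\in[1/2,2]$ such that the expected total reward $W(b,h)$ of $\pi^\circ$ satisfies, for all $z\in\{\pm1\}^r$, $\gamma\in\mathbb R^r$ and $h\in\mathbb R$,
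$$W(az+\gamma,h)\ge v+n\alpha_1z\cdot\gamma+n\alpha_2\Pi(z)h-\frac{4nr^{12}}a\big(\|\gamma\|^2+h^2\big).$$

*Proof.* A policy attaining $v$ exists by backward induction. Let $\pi^\circ$ run it after a uniformly random signed permutation of the coordinates. Then $W$ is invariant under permutations of $b$, and $W(z\circ b,\Pi(z)h)=W(b,h)$, where $\circ$ is the entrywise product. It suffices to treat $z=\mathbf 1$, where $W(a\mathbf 1,0)=v$. Define $n\alpha_1$ and $n\alpha_2$ as the partial derivatives of $W$ at this point in $b_g$ and in $h$.

*The regret is small.* Consider the policy that plays $\mathbf 1$ and each $\mathbf 1-2e_g$ for $\lceil r/a^2\rceil$ steps. It estimates $b_g$ by half the difference of the average rewards, and then commits to the estimated signs. It explores for at most $4r^2/a^2\le n$ steps and errs with probability at most $re^{-r}$. Each step costs at most $2ra$, so $nra-v\le9r^3/a$.

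*First derivatives.* Put $\psi(z)=(z,\Pi(z))$ and $X=a\sum_tz_t\cdot\mathbf 1$. The regret $nra-X$ lies in $[0,2nra]$ and has mean at most $9r^3/a$. Differentiating the likelihood gives
$$\partial_iW(a\mathbf 1,0)=\mathbb E\sum_t\psi_i(z_t)-\mathbb E\Big[(nra-X)\sum_t\psi_i(z_t)\xi_t\Big].$$
Each play $z_t\ne\mathbf 1$ costs at least $2a$, so the first term is within $9r^3/a^2=9nr^{-7}$ of $n$. Truncating the noise sum at $r\sqrt n$ bounds the absolute value of the second term by $9r^4\sqrt n/a+\mathrm{negl}=9n/r+\mathrm{negl}$. Hence $\alpha_1,\alpha_2\in[1/2,2]$.

*The remainder.* Let $D=\max_z|\psi(z)\cdot(\gamma,h)|$, so that $D^2\le2r(\|\gamma\|^2+h^2)$. Write $\mathbb E_q$ for expectation at the parameter $(a\mathbf 1,0)+q(\gamma,h)$. For a bounded function $Y$ of the transcript, the first two derivatives of $\mathbb E_qY$ are $\mathbb E_q[YM]$ and $\mathbb E_q[Y(M^2-\langle M\rangle)]$, with $d_t=\psi(z_t)\cdot(\gamma,h)$ in (F1). They are bounded by $\|Y\|_\infty\sqrt nD$ and $2\|Y\|_\infty nD^2$.

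Now $W(a\mathbf 1+\gamma,h)=\mathbb E_1X+\mathbb E_1\sum_td_t$. Expand the first term to first order and the second to zeroth order. The total error is at most $n^2raD^2+n^{3/2}D^2\le2nr^{11}D^2/a$, which proves the claim. ∎

### A.3 The Instance and Its Oracle Regret

A *selector* $S\in\mathbb Z_K^r$ picks one position in each of $r$ groups. Divide the selectors into $N=K^{r-1}$ classes of the form $\{S+i\mathbf 1:i\in\mathbb Z_K\}$. The coordinates of $\mathbb R^p$ are of three kinds:

- *key* coordinates $(g,i)\in[r]\times\mathbb Z_K$;
- $K^3$ *padding* coordinates;
- one *candidate* coordinate for each class $j$.

The $K$ selectors of any one class partition the key coordinates. Let $J_0$ consist of the key and padding coordinates, and let $J_j=J_0\cup\{j\}$.

For sign vectors $u$ on the key coordinates and $w$ on the padding coordinates, define
$$\theta=(au,\ aK^{-1/2}w,\ 0),\qquad u_S=(u_{g,S_g})_{g\le r},\qquad\bar u_j=\frac1K\sum_{S\in j}\Pi(u_S).$$
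Every such $\theta$ has squared norm $B_0^2=a^2(rK+K^2)$. Set $B^2=B_0^2+\Delta^2$, so that $aK\le B_0\le B\le\sqrt2aK$.

The features are the coordinate functions on a set $\mathcal X\subset[-1,1]^p$, which contains three kinds of arms:

- *Reading arms* $x(S,z)=\sum_gz_ge_{g,S_g}+K^{-1/2}\Pi(z)e_j$, where $z\in\{\pm1\}^r$ and $j$ is the class of $S$.
- *Peak arms* $x_\theta=\lambda\theta+\alpha_1K^{-1}(u,0,0)+\alpha_2K^{-1/2}\sum_j\bar u_je_j$, one for each $\theta$.
- *Flat arms*, which are all the points of $\{\pm K^{-3/2}\}^p$.

We call peak arms and flat arms *side arms*. The uniform distribution on the flat arms satisfies Assumption 2.1 with $\kappa=K^{-3}$. With $d=rK+K^3+1$, the parameter bounds of Theorem 3.1 hold.

Put $\Lambda=n\,x_\theta\cdot\theta=n(\lambda B_0^2+\alpha_1ra)$, which does not depend on $\theta$.

**Lemma A.2.** For every class $j$, we have $V(J_0)\le V(J_j)\le\Lambda-v+\Gamma/100$.

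*Proof.* The first inequality follows from $\mathcal F_{J_0}\subset\mathcal F_{J_j}$. For the second, the oracle draws $S$ uniformly from the class $j$ and runs $\pi^\circ$ on the arms $x(S,z)$. For $\beta$ supported on $J_j$ with $\|\beta\|\le B$, its expected reward is
$$W_j(\beta)=\frac1K\sum_{S\in j}W\big(\beta_S,\,K^{-1/2}\beta_j\big).$$
We must bound $n\,x\cdot\beta-W_j(\beta)$ for every arm $x$.

Fix any $\theta$ and apply Lemma A.1 to each term, with $z=u_S$. The selectors in $j$ partition the key coordinates, so the definitions of $x_\theta$ and $\lambda$ give
$$W_j(\beta)\ge v+n(x_\theta-\lambda\theta)\cdot(\beta-\theta)-\frac{n\lambda}2\|\beta-\theta\|^2.$$
Rearranging,
$$n\,x_\theta\cdot\beta-W_j(\beta)\le\Lambda-v+\frac{n\lambda}2\big(\|\beta\|^2-\|\theta\|^2\big)\le\Lambda-v+\frac{n\lambda\Delta^2}2.$$
The last term is at most $4r^{12}K^{-3/2}\Gamma\le\Gamma/100$.

Reading arms and flat arms have norm at most $\sqrt{2r}$ on $J_j$, and the oracle plays only reading arms. For a reading or flat arm $x$, therefore,
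$$n\,x\cdot\beta-W_j(\beta)\le4n\sqrt r\,aK\le na(8r^{12}K-r)\le\Lambda-v.\qquad∎$$

### A.4 The Task Distributions

Each task draws $u$ and $w$ uniformly and afresh. Under the null hypothesis, $\beta=\theta$ and $J^\star=J_0$. Under hypothesis $j$, we have $\beta=\theta+\Delta\zeta e_j$ and $J^\star=J_j$, where $\zeta$ is a random sign with $\mathbb E[\zeta\mid\theta]=\bar u_j$. In both cases, every active coefficient has magnitude at least $\Delta$.

Distinct parities are orthogonal, so $\mathbb E\bar u_j^2=1/K$. Evaluating the reward at $x_\theta$ gives
$$n\,\mathbb E\max_xx\cdot\beta\ \ge\ \begin{cases}\Lambda&\text{under the null},\\ \Lambda+\alpha_2\Gamma\ \ge\ \Lambda+\Gamma/2&\text{under hypothesis }j.\end{cases}\tag{1}$$

Call a side arm $x$ *quiet* for $\theta$ if each of the $r$ sums $\sum_ix_{g,i}\theta_{g,i}$, and the padding part of $x\cdot\theta$, has absolute value at most $ar^{-5}$. Let $\mu_\theta(x)=x\cdot\theta$ for reading arms and quiet side arms, and let $\mu_\theta(x)=0$ otherwise. Then $|\mu_\theta|\le ra$. The *truncated models* $P_0$ and $P_j$ use the mean rewards $\mu_\theta(x)$ and $\mu_\theta(x)+\Delta\zeta x_j$, respectively.

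**Lemma A.3.** In each truncated model, any single-task policy has negligible probability of playing a side arm that is not quiet.

*Proof.* Side arms have key entries of magnitude at most $9r^{12}/K$, and padding entries of magnitude at most $9r^{12}/K^{3/2}$. For a fixed side arm, each of the $r+1$ sums is thus a Rademacher sum with variance at most $81a^2r^{-26}$.

If the policy observes pure noise, its actions are independent of $\theta$. By Hoeffding's inequality, the event in question then has probability at most $2n(r+1)e^{-r^{16}/162}$. The truncated means are bounded by $2ra$, so by (F1) the likelihood ratio against pure noise has second moment at most $e^{4r^{12}}$. Cauchy–Schwarz finishes the proof. ∎

The true and truncated models agree until such an arm is played. We can therefore couple them over all $m$ tasks, and the learner's expected total rewards differ by a negligible amount. From now on we use the truncated models.

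For a single-task policy $\pi$, let $\rho_0(\pi)$ and $\rho_j(\pi)$ be its expected total rewards under $P_0$ and $P_j$. Let $\tau$ be the number of steps at which it plays a side arm.

### A.5 The Cost of Exploration

**Lemma A.4.** Every policy satisfies $\rho_0(\pi)\le v-\frac a8\mathbb E_0\tau+\mathrm{negl}$.

*Proof.* We simulate $\pi$ inside the reference bandit with $h=0$ and $b$ uniform on $\{\pm a\}^r$. The simulator draws uniform sign vectors $u'$ and $w$, and implicitly sets $\theta_{g,i}=u'_{g,i}b_g$. This $\theta$ has the correct distribution.

*Reading arms.* To answer $x(S,z)$, the simulator plays $z\circ u'_S$, which has the same mean. Call this a *main* play.

*Side arms.* Whether $x$ is quiet depends only on $u'$ and $w$. Hence $\mu_\theta(x)=c\cdot b+c_0$, where the simulator knows $c$ and $c_0$, and $\|c\|_1\le r^{-4}$.

Playing $\mathbf 1$ and each $\mathbf 1-2e_g$ once would give observations $y_0,\dots,y_r$ and an estimate
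$$Y=\sum_gc_g(y_0-y_g)/2\sim\mathcal N(c\cdot b,\varsigma^2),\qquad\varsigma\le r^{-4},$$
with $\varsigma$ known. Let $\tilde Y$ be $Y$ clipped to $[-2r^{-3},2r^{-3}]$. The two differ with negligible probability. So $c_0+\mathcal N(\tilde Y,1-\varsigma^2)$ has the required law $\mathcal N(\mu_\theta(x),1)$, up to negligible total variation.

These $r+1$ *auxiliary* plays are rarely needed. The pointwise infimum of the densities $\mathcal N(y,1-\varsigma^2)$ over $|y|\le2r^{-3}$ has mass at least $1-\eta$, where $\eta=3r^{-3}$. Each of these laws can thus be written as $(1-\eta)P'+\eta P'_y$, with $P'$ independent of $y$. With probability $1-\eta$, the simulator answers with $c_0$ plus a sample from $P'$ and plays nothing. Otherwise it makes the auxiliary plays and uses $P'_{\tilde Y}$. The joint law of $\theta$ and the simulated transcript is within negligible distance of $P_0$.

*Using the saved steps.* After $\pi$ stops, the simulator makes $\tau$ further main plays, which brings their total to $n$. Let $n_0=\lfloor n/2\rfloor$. Until it has made $n_0$ main plays, it chooses uniformly random arms, which earn zero on average.

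It then computes a least squares estimate $\hat b\in\{\pm a\}^r$ from the first $n_0$ main plays $z_1,\dots,z_{n_0}$. At least $\min\{\tau,n-n_0\}\ge\tau/2$ plays remain. For each, it draws $t\le n_0$ uniformly and plays $\operatorname{sign}(z_t\cdot\hat b)z_t$.

Fix $b'\in\{\pm a\}^r$ and put $d_t=z_t\cdot(b'-b)$ for $t\le n_0$. If $\hat b=b'$, then $M\ge\langle M\rangle/2$. By (F1) with $q=1/2$, the event that this holds with $\langle M\rangle>n_0a^2/4$ has probability at most $e^{-n_0a^2/32}$. Take a union bound over $b'$. Outside a negligible event, the average of $|z_t\cdot(\hat b-b)|$ over $t\le n_0$ is at most $a/2$. Since $r$ is odd, $|z_t\cdot\hat b|\ge a$. Each remaining play then earns at least $a/2$ in expectation.

*Accounting.* Stopping the simulator after $n$ plays of either kind gives a valid reference policy, whose expected reward is at most $v$. Each auxiliary play earns at least $-ra$ and displaces one play worth at most $ra$. The expected number of auxiliary plays is $(r+1)\eta\,\mathbb E\tau$. Hence
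$$v\ge\mathbb E_0[\text{reward of }\pi\text{ on reading arms}]+\Big(\frac a4-\frac{12a}r\Big)\mathbb E_0\tau-\mathrm{negl}.$$
Each side arm earns $\pi$ at most $(r+1)ar^{-5}$, and the lemma follows. ∎

### A.6 The Information in One Task

Fix a policy $\pi$. Let $L_j$ be the likelihood ratio of its transcript $\mathcal D$ under $P_j$ against $P_0$, and let $\chi_j^2=\mathbb E_0(L_j-1)^2$.

**Lemma A.5.** There are numbers $\delta_j\ge0$, with $N^{-1}\sum_j\delta_j$ negligible, such that
$$\chi_j^2\le\min\big\{C'\Delta^4\,\mathbb E_0\tau^2+\delta_j,\ 2n\Delta^2\big\}.$$
Moreover, the laws of the transcript satisfy $\mathrm{KL}(P_0\|P_j)\le2\chi_j^2+\mathrm{negl}$.

*Proof.* Generate $\zeta$ under $P_0$ as well, without using it. With $\xi_t=y_t-\mu_\theta(x_t)$ and $M_j=\sum_tx_{t,j}\xi_t$,
$$L_j=\mathbb E_0\big[e^{\zeta\Delta M_j-\Delta^2\langle M_j\rangle/2}\mid\mathcal D\big].$$
Since $n\Delta^2\le r^{-2}$, Jensen's inequality and (F1) give $\chi_j^2\le e^{n\Delta^2}-1\le2n\Delta^2$ and $\mathbb E_0L_j^{-(r+1)}\le C'$. Splitting at $L_j=1/2$,
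$$\mathrm{KL}(P_0\|P_j)\le\mathbb E_0\frac{(L_j-1)^2}{L_j}\le2\chi_j^2+2^{-r}\,\mathbb E_0L_j^{-(r+1)}.$$

It remains to prove the first bound on $\chi_j^2$. Write the exponential as $1+\zeta\Delta M_j+E_j$, where $|E_j|\le\frac{\Delta^2}2(M_j^2+\langle M_j\rangle)e^{\Delta|M_j|}$. Under $P_0$, the sign $\zeta$ is independent of $\mathcal D$ given $\theta$. Thus
$$\chi_j^2\le2\,\mathbb E_0E_j^2+2\Delta^2\,\mathbb E_0\big(\mathbb E_0[\bar u_jM_j\mid\mathcal D]^2\big).\tag{2}$$

*The second-order term.* The event $\Delta|M_j|>1$ has probability at most $2e^{-r^2/2}$. By Cauchy–Schwarz and (F1), it contributes negligibly, and so $\mathbb E_0E_j^2\le C'\Delta^4\,\mathbb E_0\langle M_j\rangle^2+\mathrm{negl}$.

Let $n_j$ count the plays of reading arms from class $j$. Then $\langle M_j\rangle^2\le(\tau+n_j)^2\le2\tau^2+2nn_j$. Since $\sum_jn_j\le n$, the last term has negligible average over $j$.

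*The first-order term.* By Cauchy–Schwarz over $t$ and over $S\in j$,
$$\frac1N\sum_j\mathbb E_0[\bar u_jM_j\mid\mathcal D]^2\le\frac n{K^r}\sum_t\sum_S\mathbb E_0[\Pi(u_S)\xi_t\mid\mathcal D]^2.\tag{3}$$

Let $p_\theta$ be the density of $\mathcal D$ given $\theta$. Let $\varrho(\theta)=p_\theta/\mathbb E_{\theta'}p_{\theta'}$ be the posterior density relative to the prior. Put $I=4r^{12}$. Convexity of $1/x$ and (F1) give
$$\mathbb E_0\varrho(\theta)\le\mathbb E_{\theta,\theta'}\int p_\theta^2/p_{\theta'}\le e^I.$$

For fixed $\mathcal D$ and $t$, regard $F(\theta)=\varrho(\theta)(y_t-\mu_\theta(x_t))$ as a function on the cube of signs $(u,w)$. The conditional expectations on the right of (3) are distinct Fourier coefficients of $F$ of degree $r$. By (F2) with $q=1+1/I$, their squares sum to at most $I^r\|F\|_q^2$.

Now $\|F\|_q^q=\mathbb E_0[\varrho^{q-1}|\xi_t|^q\mid\mathcal D]$. Applying Jensen's inequality, Cauchy–Schwarz, and Jensen's inequality again,
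$$\mathbb E_0\|F\|_q^2\le\mathbb E_0\big[\varrho^{2(q-1)/q}\xi_t^2\big]\le\sqrt3\,(\mathbb E_0\varrho)^{2(q-1)/q}\le\sqrt3\,e^2.$$
The expectation of (3) is therefore at most $13n^2(I/K)^r$, which is negligible. Substituting both estimates into (2) proves the lemma. ∎

Say that $\pi$ *serves* the class $j$ if $\rho_j(\pi)>v+\Gamma/8$.

**Corollary A.6.** Every policy serves a negligible fraction of the classes, and satisfies $\rho_j(\pi)\le v+K^2\Gamma$ for every $j$.

*Proof.* We have $\rho_j-\rho_0=\mathbb E_0[(L_j-1)\sum_ty_t]\le2nra\,\chi_j$. Lemma A.4 gives $\rho_0\le v+\mathrm{negl}$.

The bound $\chi_j^2\le2n\Delta^2$ yields $\rho_j-\rho_0\le3r^6K^{3/2}\Gamma$, which proves the second claim. By Markov's inequality, all but a negligible fraction of the classes have $\delta_j\le n^2\Delta^4$. For these classes $\chi_j\le C'n\Delta^2$, and so $\rho_j-\rho_0\le C'r^{11}K^{-1/2}\Gamma\le\Gamma/100$. ∎

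### A.7 Completing the Proof

**Proof of Theorem 3.1.** Fix a learner. Its policy $\pi_s$ for task $s$ is determined by the server's *view*, which consists of the server's randomness and the messages received. Let $\mathbf P_0$ and $\mathbf P_j$ be the laws of the complete view in the truncated models. Let $\bar\tau$ be the expected number of side-arm plays over all $m$ tasks under the null.

*Case 1: $\bar\tau\ge4m\Gamma/a$.* Take the null hypothesis. By (1) and Lemmas A.2–A.4,
$$\mathbb ER(m,n)-mV(J_0)\ge\frac{a\bar\tau}8-\frac{m\Gamma}{100}-\mathrm{negl}\ge\frac{m\Gamma}4.$$

*Case 2: $\bar\tau<4m\Gamma/a$.* Apply the chain rule over tasks, then (F3), Lemma A.5 and $\tau^2\le n\tau$. This gives
$$\frac1N\sum_j\mathrm{KL}(\mathbf P_0\|\mathbf P_j)\le C'\varepsilon^2\Delta^4n\bar\tau+\mathrm{negl}\le C'r^{20}K^{-23/2}+\mathrm{negl}\le K^{-10}.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbf P_0,\mathbf P_j)$ is at most $K^{-5}$. Together with Corollary A.6, this shows that for every task $s$,
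$$\frac1N\sum_j\mathbf P_j(\pi_s\text{ serves }j)\le\frac1N\sum_j\mathbf P_0(\pi_s\text{ serves }j)+K^{-5}\le2K^{-5}.$$
Averaged over $j$, the learner's expected reward per task is thus at most $v+\Gamma/8+2K^{-3}\Gamma$. By (1) and Lemmas A.2 and A.3, the average of $\mathbb ER(m,n)-mV(J_j)$ over $j$ is at least
$$m\Gamma\Big(\frac12-\frac1{100}-\frac18-2K^{-3}\Big)-\mathrm{negl}\ge\frac{m\Gamma}4.$$

In each case the bound holds on average over tasks drawn independently of the learner. It therefore holds for some fixed $J^\star$ and some fixed sequence of tasks. ∎

## B Federated Analysis (Proofs of Theorems 4.1 and 4.2)

Let $F=B\sqrt d$. Every function in $\mathcal F_J$ with $J\subset J^\star$ is bounded by $F$, so a task has regret at most $2Fn\le2G\sigma\sqrt n$. Write $\omega=4L\sqrt T$ and $\kappa_j=\mathbb E_\nu\phi_j^2$. Let $q_s$ be the probability that client $s$ is selected. Under both schedules, $\sum_sq_s\le T$.

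**Lemma B.1.** With probability at least $1-1/m$, the scores after every client $s$ satisfy, for all $j$,
$$\Big|U_j-\frac{\varepsilon\kappa_j^2}{3H^2}\sum_{s'\le s}q_{s'}\beta_{s',j}^2\Big|\le\omega.$$
On this event, $\hat J\subset J^\star$ throughout.

*Proof.* For a selected client, independence and orthogonality give
$$\mathbb E[\bar y\bar y'\phi_j(x)\phi_j(x')]=(\mathbb E_\nu f_s\phi_j)^2=\kappa_j^2\beta_{s,j}^2.$$
Each average has noise variance at most $3\sigma^2/n$. Clipping thus occurs with probability at most $4e^{-L}$, and $\mathbb E(\bar y\bar y')^2\le H^4$. By Cauchy–Schwarz, clipping changes the mean increment of $U_j$ by at most $e^{-L/2}\le1/m$.

The increments are independent across clients, bounded by one, and have total variance at most $T$. Bernstein's inequality bounds the deviation of $U_j$ from its mean by $\sqrt{2TL}+4L/3\le\omega-1$, except with probability $2e^{-L}$. A union bound over $s$ and $j$ proves the first claim. For $j\notin J^\star$ it gives $U_j\le\omega$, which proves the second. ∎

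**Lemma B.2.** Let $J\subset J^\star$ and $\eta=\sum_{j\notin J}|\beta_{s,j}|$. The expected regret of $\pi_J$ on $f_s$ is at most $R^\star(n)+nG\eta$.

*Proof.* Let $g=\sum_{j\in J}\beta_{s,j}\phi_j\in\mathcal F_J$, so that $\|f_s-g\|_\infty\le\eta$. For any sequence of actions, the regrets under $f_s$ and $g$ differ by at most $2n\eta$. By Pinsker's inequality, the laws of the transcript under $f_s$ and $g$ are within total variation $\eta\sqrt n/(2\sigma)$. The regret under $g$ lies in $[0,2Fn]$. The expected regret on $f_s$ is therefore at most $R^\star(n)+n\eta(2+F\sqrt n/\sigma)$, and $2+F\sqrt n/\sigma\le G$. ∎

**Proof of Theorem 4.1.** If $T=m$, the bound $2Fnm$ suffices. Otherwise $T=m^{4/5}\varepsilon^{-2/5}$, and so $m(T\varepsilon^2)^{-1/4}=T$.

The selected clients and the failure event of Lemma B.1 together cost at most $2Fn(T+1)\le4G\sigma\sqrt n\,T$ in expectation.

Now work on the event of Lemma B.1. If $j\in J^\star$ is missing from $\hat J$ when client $s$ starts, then
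$$\sum_{s'\le s}\beta_{s',j}^2\le\frac{6H^2\omega m}{T\varepsilon\kappa^2}+B^2\le\frac{25H^2Lm}{\sqrt T\,\varepsilon\kappa^2}.$$
Apply this to the last such client. By Cauchy–Schwarz, the sum of $|\beta_{s,j}|$ over all clients for which $j$ is missing is at most $5H\sqrt L\,T/\kappa$.

The server's view is independent of the noise of the clients that are not selected. We may therefore apply Lemma B.2 conditionally on that view. Summing over $j\in J^\star$, these clients exceed the oracle regret by at most
$$nG\cdot\frac{5dH\sqrt L\,T}{\kappa}=\frac{5dG^2\sqrt L}{\kappa}\,\sigma\sqrt n\,T.$$
Adding the two contributions proves the theorem. ∎

**Proof of Theorem 4.2.** If $m\le T$, the total regret is at most $2FnT$. Otherwise, on the event of Lemma B.1, every $j\in J^\star$ satisfies
$$U_j\ge\frac{\varepsilon\kappa^2c_1^2T}{3H^2}-\omega>\omega$$
after client $T$, by the choice of $T$. All later clients then run $\pi_{J^\star}$. The first $T$ clients and the failure event cost at most $2Fn(T+1)$. Substituting $Fn\le G\sigma\sqrt n$ and $H^2=G^2\sigma^2/n$ gives the claim. ∎
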